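# Sharp Local Minimax Bounds for Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chien and Milenkovic proposed two regularized weighted Chebyshev estimators, RWC and RWC-S, for the support size $S$ of a distribution whose nonzero masses are at least $1/k$. We determine how far they can be improved at a given support size. Suppose that the sample size is $n=\lambda k$, with $\lambda$ bounded away from zero and infinity, and put $m=S(k-S)/k$. If $S\to\infty$ and $\log((k-S)^2/k)\gg\log^{2/3}k$, the local minimax mean squared error is $(4+o(1))m^2e^{-4\sqrt{\lambda\log m}}$. One estimator attains it without knowing $S$. Closer to the uniform distribution a different law holds. If $\Lambda=\log(r^2/k)$ satisfies $1\ll\Lambda\ll\log^{2/3}k$, the minimax mean squared error over $S\ge k-r$ is $r^2\exp\{-(8\sqrt2+o(1))\lambda^{1/4}(\Lambda/3\pi)^{3/4}\}$. When $S/k\to\sigma\in(0,1)$, the exact solutions of the RWC and RWC-S programs lose a factor of at least $(1-\sigma)^{-2}$ in local worst-case risk, for every degree up to $n$.

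## I. Introduction

The problem of counting the symbols of a source from an incomplete sample goes back to studies of species [1] and vocabularies [2]. One usually assumes that every nonzero mass is at least $1/k$ and measures the error as a fraction of $k$. In applications, $k$ can be a very loose bound on the support size $S$. The microbiome experiment of Chien and Milenkovic [3] has $k\approx7.4\times10^6$ and an estimated support of about $2300$. In such a case one wants to know the best accuracy available at the actual support size.

### A. Prior Work

For the loss $(\hat S-S)^2/k^2$, Valiant and Valiant [4] identified $k/\log k$ as the critical sample size. Wu and Yang [5] proved that the minimax risk is $\exp(-\Theta(\sqrt{n\log k/k}))$ for $k/\log k\ll n\ll k\log k$, with different constants in their two bounds. Polyanskiy and Wu [6] characterized related risks by a $\chi^2$ modulus of continuity and evaluated it by complex analysis. Recent optimal and near-optimal support size tests [7], [8] concern a different problem, with no minimum mass.

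The RWC estimator of [3] minimizes a joint bound on bias and variance, and was extended to repeat channels in [9]. Its variant RWC-S targets the relative loss $(\hat S/S-1)^2$ through a data-dependent regularizer. No lower bound for that loss is given in [3].

The closest result on relative error that we know is due to Hao and Orlitsky [10]. Their estimator competes with counting on a sample that is larger by a factor proportional to $\log S$. This does not identify the optimal constant in the exponent. Charikar et al. [11] showed that very small supports obstruct multiplicative guarantees.

### B. Our contributions

*The risk at a given support size:* We find the exact asymptotic resolution with which the log-odds $\log(S/(k-S))$ can be estimated, under Assumption II.1 below. That assumption also admits sublinear samples. The result gives the local minimax relative risk up to a factor $1+o(1)$ whenever $S=o(k)$ or the resolution tends to zero.

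*A second law near the uniform distribution:* For $n\asymp k$ and $k-S$ slightly larger than $\sqrt k$, the square root in the exponent is replaced by a power $3/4$. We determine its constant.

*The loss incurred by RWC and RWC-S:* We bound from below the actual error of both estimators, rather than their objective, when $S\asymp k$. We also compute the unrestricted minimax relative risk exactly for $k\ge10$ and $n\ge5k$.

Several tools are borrowed. Priors built from normalized random vectors appear in [5], and the comparison of mixtures in $\chi^2$ follows [6]. The functions in Section III-B are half-line analogues of classical weighted Chebyshev polynomials [12]. The quadrature in Appendix A is of de Branges type [13], and intersecting tests over several levels is Lepski's idea [14].

Section II states the minimax bounds. Section III constructs the adaptive estimator and compares it with RWC and RWC-S. The longer proofs are in the Appendix.

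## II. Problem formulation and local minimax bounds

Let $D_k$ be the set of distributions on a countably infinite alphabet whose nonzero masses $p_i$ are at least $1/k$. We observe exactly $n$ independent samples. Write $N_i$ for the count of symbol $i$ and $\hat S_c$ for the number of observed symbols. Put $\lambda=n/k$ and $x_i=np_i$. Sums over $i$ run over the support, so that
$$x_i\ge\lambda,\qquad \sum_i(x_i/\lambda-1)=k-S.\tag{1}$$
Let $\pi_j(x)=e^{-x}x^j/j!$ and $\mathbb E_xu=\sum_j\pi_j(x)u(j)$.

For $0<s<k$ define
$$\psi(s)=\log\frac s{k-s},\qquad m=\frac{s(k-s)}k,\qquad \ell=\log m.$$
For $m>1$ define also
$$\theta=\sqrt{\lambda\ell},\qquad \rho=\log\coth\theta .$$
Then $m\le\min(s,k-s)\le2m$, $\psi'=1/m$, $|d\ell/d\psi|\le1$ and $\tanh\rho=\operatorname{sech}2\theta$. For $s_0<s_1$, put $\Delta=s_1-s_0$, $a=s_0+s_1$ and $b=2k-a$. Direct calculation gives
$$\tanh\frac{\psi(s_1)-\psi(s_0)}2=\frac{\Delta(a+b)}{ab+\Delta^2}.\tag{2}$$

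Limits are taken along sequences of triples $(k,n,s)$.

**Assumption II.1.** With $\Gamma=(\lambda\ell^2)^{1/3}$,
$$m\to\infty,\qquad\liminf\theta>0,\qquad\lambda^3=o(\ell),\qquad\Gamma^{-1}\log(m^2/s)\to\infty .$$

The last condition follows from the others when $s\le k/2$. For $\lambda\asymp1$ and $s>k/2$, it reads $\log((k-s)^2/k)\gg\log^{2/3}k$. The assumption implies
$$1/\lambda=O(\ell),\qquad e^{-2\theta}\le\rho=O(1),\qquad\lambda+\theta+\log\ell=o(\Gamma).$$
It also implies a *stability property*: changing $\ell$ by $O(\lambda+\log\ell)$ changes $\theta$ by $o(1)$, and hence changes $\rho$ by a factor $1+o(1)$.

The first two theorems identify $\rho$ as the resolution of the log-odds. They are proved in Appendix A and Section III-B.

**Theorem II.2.** Under Assumption II.1, there are priors $\Pi_+$ and $\Pi_-$ on $D_k$ such that $\psi(S)=\psi(s)\pm\rho+o(\rho)$ uniformly on the support of $\Pi_\pm$, and the two resulting laws of the sample are at total variation distance $o(1)$.

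**Theorem II.3.** There are statistics $0<\hat S_-\le\hat S_+\le\hat S_c^2$, depending only on $k$ and the sample, with the following property. If $P\in D_k$ and $s=S(P)$ satisfies Assumption II.1, then eventually, with probability at least $1-e^{-\ell^2/2}$,
$$\hat S_-\le S\le\hat S_+,\qquad\psi(\hat S_+)-\psi(\hat S_-)\le(2+o(1))\rho .$$

**Corollary II.4.** Let Assumption II.1 hold, and suppose that $s=o(k)$ or $\theta\to\infty$. Let $D_k(s)$ consist of those $P\in D_k$ with $|\psi(S)-\psi(s)|\le2\rho$. Then
$$\inf_{\hat S}\sup_{P\in D_k(s)}\mathbb E\Big(\frac{\hat S}S-1\Big)^2=(1+o(1))\Big(1-\frac sk\Big)^2\operatorname{sech}^22\theta .$$
The harmonic mean of $\hat S_-$ and $\hat S_+$ attains this value and does not depend on $s$.

*Proof.* Suppose that $s_0<s_1$ are within $O(\rho)$ of $s$ on the $\psi$ scale, and that $\psi(s_1)-\psi(s_0)\sim2\rho$. We have $d\log s/d\psi=1-s/k$, and either $s/k\to0$ or $\rho\to0$. Therefore
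$$\frac{s_1-s_0}{s_1+s_0}=\tanh\Big(\frac12\log\frac{s_1}{s_0}\Big)\sim\Big(1-\frac sk\Big)\operatorname{sech}2\theta.\tag{3}$$

Define $s_\pm$ by $\psi(s_\pm)=\psi(s)\pm\rho$. For every real $y$, Jensen's inequality gives
$$\sum_\pm\frac{s_\pm}{s_++s_-}\Big(\frac y{s_\pm}-1\Big)^2\ge\Big(\frac{s_+-s_-}{s_++s_-}\Big)^2 .$$
Under $\Pi_\pm$ we have $S=s_\pm+o(s_+-s_-)$. Integrating against the minimum of the two sample laws, which has mass $1-o(1)$, proves the lower bound.

Every sequence in $D_k(s)$ satisfies Assumption II.1, with the same $\theta$ up to $o(1)$. On the event in Theorem II.3, the harmonic mean has relative error at most $(\hat S_+-\hat S_-)/(\hat S_++\hat S_-)$, which is bounded by (3). Off that event the loss is at most $S^2\le m^4$. Its contribution is negligible, since the claimed risk exceeds $m^{-3}$. ∎

When $\theta\to\infty$, the corresponding mean squared error is $(4+o(1))m^2e^{-4\theta}$. The next theorem, proved in Appendix B, describes what happens closer to the uniform distribution.

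**Theorem II.5.** Let $\lambda$ stay in a compact subset of $(0,\infty)$. Suppose that $\Lambda=\log(r^2/k)\to\infty$ and $\Lambda=o(\log^{2/3}k)$. Then
$$\inf_{\hat S}\sup_{P\in D_k:\,S\ge k-r}\mathbb E(\hat S-S)^2=r^2\exp\Big\{-(8\sqrt2+o(1))\,\lambda^{1/4}\Big(\frac\Lambda{3\pi}\Big)^{3/4}\Big\}.$$

The estimator in this theorem uses $r$. We do not determine the risk in the transition window $\Lambda\asymp\log^{2/3}k$, nor the local risk when $\lambda\gtrsim\ell^{1/3}$.

A local formulation is needed for the relative loss. Over all of $D_k$, no estimator substantially improves on counting. The lower bound below uses the idea of [11].

**Proposition II.6.** Let $k\ge2$, $n\ge1$ and $q=(1-1/k)^n+k^{-n}$. The minimax relative risk over $D_k$ is at least $R_0=q/(2+\sqrt q)^2$, and the worst-case relative risk of $\hat S_c$ is at most $9R_0$. If $k\ge10$ and $n\ge5k$, the minimax relative risk equals $R_0$.

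*Proof.* By convexity it suffices to consider deterministic estimators. An estimator with worst-case risk $R\le1$ is at most $1+\sqrt R$ on every constant sample. The distribution $(1-1/k,1/k)$ then gives $R\ge q(1-\sqrt R)^2/4$, that is, $R\ge R_0$. The risk of $\hat S_c$ is at most $\mathbb E(S-\hat S_c)/S\le q\le9R_0$.

For the last claim, output $1+\sqrt{R_0}$ if $\hat S_c=1$, and output $\hat S_c$ otherwise. The risk is at most $R_0$ for $S\le2$. For $S\ge3$ it is at most $(\mu+\mu^2)/S^2$, where $\mu=\sum_i(1-p_i)^n$. Here $q<0.007$, so $R_0\ge0.23q$. If $S\ge5$, then $\mu\le Sq$ and the risk is at most $0.207q$. If $S\in\{3,4\}$, then $\mu\le(S-1)q+(3/4)^n\le(S-0.99)q$ and the risk is at most $0.227q$. ∎

## III. Estimator analysis

### A. Linear statistics

A sequence $u$ with $u(0)\ne0$ defines the estimator
$$\hat S_u=\sum_i\big(1-u(N_i)/u(0)\big).$$
Unseen symbols contribute zero, and the error is $-\sum_iu(N_i)/u(0)$. The class $Poly(L)$ of [3] corresponds to $u(0)=1$ and $u(j)=0$ for $j>L$. In the next two lemmas $C$ denotes an absolute constant.

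**Lemma III.1.** Let $u$ be bounded. Put $V=\sum_i\mathbb E_{x_i}u^2$ and $W=\sum_i(u(N_i)-\mathbb E_{x_i}u)$. For $t\ge1$,
$$\mathbb P\big\{|W|>Ct(\sqrt V+\|u\|_\infty)\big\}\le Ce^{-t}.$$
In particular, $\mathbb EW^2=O(V+\|u\|_\infty^2)$.

*Proof.* At most three symbols have mass above $1/4$, and they contribute at most $6\|u\|_\infty$. Split the others greedily into at most four groups of mass at most $1/2$. For a group $A$, the density of its counts with respect to independent Poisson counts is at most
$$\max_j\pi_j(n-nP(A))/\pi_n(n).$$
This is bounded, by Stirling's formula. Apply Bernstein's inequality to each group in the Poisson model. ∎

**Lemma III.2.** Let $F$ be entire and real on $\mathbb R$, with
$$|F(x)|\le3(1+|x|/\lambda)\,e^{\tau|\operatorname{Im}\sqrt{x-\lambda}|}.$$
For $0<\eta\le1/2$, put $f(x)=e^{-\eta x}F(x)$ and define $u$ by $e^xf(x)=\sum_ju(j)x^j/j!$. Then $\mathbb E_xu=f(x)$, and
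$$\|u\|_\infty\le C(1+1/\lambda)\,\eta^{-3/2}\exp\Big(\frac{\tau^2}{8(1-\eta)}+2\lambda\Big),\tag{4}$$
$$\mathbb E_xu^2=\frac1{\pi x}\int_{\mathbb C}|f(x+z)|^2e^{-|z|^2/x}\,dA(z)\qquad(x>0),\tag{5}$$
where $dA$ is area measure.

*Proof.* The identity $\mathbb E_xu=f(x)$ is the definition of $u$. For $j\ge1$, Cauchy's estimate gives
$$|u(j)|\le e\sqrt j\,\max_{|x|=j}e^{\operatorname{Re}x-|x|}|f(x)|.$$
With $Y=|\operatorname{Im}\sqrt{x-\lambda}|$ we have $2Y^2\le|x|-\operatorname{Re}x+2\lambda$. Hence
$$|u(j)|\le3e\sqrt j\,(1+j/\lambda)e^{-\eta j}\max_Ye^{2\lambda+\tau Y-2(1-\eta)Y^2}.$$
Together with $|u(0)|\le3e^{\tau\sqrt\lambda}$, this proves (4).

Let $c_l$ be the Charlier polynomials, normalized to be an orthonormal basis for the Poisson law with mean $x$. Their generating function is
$$e^{-z}(1+z/x)^j=\sum_lc_l(j)\frac{z^l}{\sqrt{l!\,x^l}}.$$
Thus $f(x+z)=\sum_l\mathbb E_x(uc_l)\,z^l/\sqrt{l!\,x^l}$. The functions $z^l/\sqrt{l!\,x^l}$ are orthonormal for the Gaussian weight in (5), so (5) is Parseval's identity. ∎

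### B. An adaptive estimator

For an integer *level* $h\ge2$, put $\vartheta=\sqrt{\lambda(h-1)}$ and $v=\sqrt{x/\lambda-1}$. The functions
$$F_1=\cos2\vartheta v,\qquad F_2=-v\sin2\vartheta v,\qquad F_3=-v^2\cos2\vartheta v$$
are entire in $x$. Their values at $x=0$ are $\cosh2\vartheta$, $\sinh2\vartheta$ and $\cosh2\vartheta$. For real $\alpha,\beta$ and $x\ge\lambda$,
$$|\alpha^2F_1+2\alpha\beta F_2+\beta^2F_3|=\big|\operatorname{Re}\big[(\alpha+i\beta v)^2e^{2i\vartheta v}\big]\big|\le\alpha^2+\beta^2v^2.\tag{6}$$
By (1), the right side sums over the support to $\alpha^2S+\beta^2(k-S)$. This is where we use the total mass of $P$, which the RWC objective uses only through $S\le k$.

Let $u_1,u_2,u_3$ be given by Lemma III.2 with $\eta=1/h$ and $\tau=2\sqrt{h-1}$. For a candidate support size $s'$, define
$$Z_l(s')=(s'-\hat S_c)u_l(0)+\sum_{i:N_i>0}u_l(N_i).$$
We say that $s'$ *passes level $h$* if, for all real $\alpha,\beta$,
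$$|\alpha^2Z_1(s')+2\alpha\beta Z_2(s')+\beta^2Z_3(s')|\le(1+1/h)\big(\alpha^2s'+\beta^2(k-s')\big).\tag{7}$$
This amounts to checking that two $2\times2$ matrices are positive semidefinite.

Accept an integer $s'\in[\hat S_c,\min(\hat S_c^2,k-\sqrt k)]$ if it passes every level with $h+4\lambda+20\log h\le\ell(s')$. Let $\hat S_-$ and $\hat S_+$ be the smallest and largest accepted values. If none is accepted, set both equal to $\min(\hat S_c^2,k)$.

*Proof of Theorem II.3.* We first show that $S$ is accepted. Its highest level is $\ell-O(\lambda+\log\ell)$. At each of its levels, (4) gives
$$\|u_l\|_\infty=O(\ell^{5/2}e^{h/2+2\lambda})=O(\sqrt m\,\ell^{-7}).$$
By (1), at most $2m$ symbols have $x_i\ge2\lambda$. They contribute $O(m^2\ell^{-14})$ to $V$.

For $\lambda\le x\le2\lambda$, the function $f=e^{-x/h}F_l$ satisfies
$$|f(x+z)|\le(3+|z|/\lambda)\exp\big(|z|+2\theta+2\sqrt{\ell|z|}\big).$$
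Young's inequality gives $2|z|+4\sqrt{\ell|z|}\le|z|^2/(2x)+O(\Gamma)$. Hence (5) gives $\mathbb E_xu_l^2\le e^{O(\Gamma)}$. These symbols contribute at most $Se^{O(\Gamma)}=o(m^2\ell^{-14})$ to $V$.

Apply Lemma III.1 with $t=\ell^2$ to these statistics, of which there are at most $3\ell$, and to $\hat S_c$. With probability $1-O(\ell e^{-\ell^2})$,
$$\Big|Z_l(S)-\sum_ie^{-x_i/h}F_l(x_i)\Big|\le\frac m{2h}\quad\text{for all these } l,h,$$
and $\hat S_c\ge S(1-e^{-\lambda})-O(\ell^2\sqrt S)\ge\sqrt S$. Since $m\le\min(S,k-S)$, inequality (6) now gives (7) for $s'=S$. Also $(k-S)^2/k\ge m^2/S\to\infty$. Thus $S$ is accepted.

Next suppose that $s_0<s_1$ both pass level $h$. Use the notation of (2), and put $\Delta'=\Delta/(1+1/h)$. The triangle inequality applied to (7) gives, for all $\alpha,\beta$,
$$\Delta'\big[(\alpha^2+\beta^2)\cosh2\vartheta+2\alpha\beta\sinh2\vartheta\big]\le\alpha^2a+\beta^2b.$$
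The determinant condition for this inequality is $ab+\Delta'^2\ge\Delta'(a+b)\cosh2\vartheta$. By (2),
$$\tanh\frac{\psi(s_1)-\psi(s_0)}2\le(1+1/h)\operatorname{sech}2\vartheta.\tag{8}$$

Every accepted $s'$ lies in $[\sqrt S,k-\sqrt k]$, so $\ell(s')\ge\ell/2-1$. It therefore passes level $\lfloor\ell/3\rfloor$. Applying (8) to $s'$ and $S$ gives $\psi(s')=\psi(S)+O(1)$, and so $\ell(s')=\ell+O(1)$.

All accepted values consequently pass a common level $h=\ell-O(\lambda+\log\ell)$. A second application of (8), with the stability property, completes the proof. ∎

### C. Comparison with RWC and RWC-S

The estimators of [3] are $\hat S_u$, where $u$ solves
$$t_w=\min_{u\in Poly(L)}\ \sup_{x\ge\lambda}\ g_w(u,x),\qquad g_w(u,x)=\frac{\mathbb E_xu^2}w+(\mathbb E_xu)^2.\tag{9}$$
RWC takes $w=k$, and RWC-S takes $w=\hat S_c$. For the degree used in [3], the objective decreases beyond $6.5L$ [3, Appendix A], so extending its range to a half-line changes nothing. We consider exact solutions of (9).

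**Theorem III.3.** Let $k\to\infty$ and $\theta_k=\sqrt{\lambda\log k}$. Suppose that $\liminf\theta_k>0$ and $\lambda^3=o(\log k)$. Let $s\le k$ be an integer with $\liminf s/k>0$. Let $P_s$ have $s-1$ masses equal to $1/k$ and one further mass. For any degrees $L\le n$, both RWC and RWC-S satisfy
$$|\hat S/s-1|\ge(1-o(1))\operatorname{sech}2\theta_k$$
with probability tending to one under $P_s$.

The proof is in Appendix C. If $\theta_k\to\infty$ and $s/k\to\sigma\in(0,1)$, both estimators therefore exceed the risk in Corollary II.4 by a factor of at least $(1-\sigma)^{-2}-o(1)$.

*Remark III.1.* There is also a loss under normalization by $k^2$. Take $u=u_1+2u_2+u_3$ at the highest level allowed for $s'=k/2$. Then $u(0)=2e^{2\vartheta}$, and by (6) the bias is at most $k/u(0)$ throughout $D_k$. Under the conditions of Theorem III.3, Lemma III.1 and (4) bound the normalized risk by $(\frac14+o(1))e^{-4\theta_k}$. Theorem III.3 with $s=\lfloor k\rfloor$ shows that the worst-case risk of RWC is at least $16-o(1)$ times larger when $\theta_k\to\infty$.

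*Remark III.2.* The constants $1.579$ and $3.844$ that [3] quotes from [5] apply to the square root of the risk. Propositions 1 and 3 in the arXiv version of [5] give twice these values for the risk itself, which is consistent with the constant $4$ above.

## Appendix A: Proof of Theorem II.2

### A. From intensities to priors

**Lemma A.1.** Let $d\to\infty$, $d\le k/8$ and $\lambda d^2/k\to\infty$. Put $\lambda'=\lambda(1+4d/k)$. Let $\mu_\pm$ be measures on $[1,\infty)$ with finite masses $M_\pm$, and put $A_l^\pm=\int\pi_l(\lambda'y)\,d\mu_\pm(y)$. Suppose that
$$\int y\,d\mu_\pm\le k-2d,\qquad\int y\,d(\mu_+-\mu_-)=o(d),\qquad\int y^2\,d\mu_\pm=o(d^2),$$
$$\sum_{l\ge1}(A_l^+-A_l^-)^2/A_l^+\to0.$$
Then, for any $\omega\to\infty$, there are priors on $\{P\in D_k:|S-M_\pm|\le\omega\sqrt{1+M_\pm}\}$ whose sample laws are at total variation distance $o(1)$.

*Proof.* Draw a Poisson point process $(y_i)$ with intensity $\mu_\pm$. Add the deterministic point $y_0=k-d-\int y\,d\mu_+\ge d$. Give the points independent uniform labels from a set so large that collisions have probability $o(1)$.

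Let $Y$ be the sum of all points. By Chebyshev's inequality, with probability $1-o(1)$ we have $k-2d\le Y\le k$, the number of points is in the required range, and the labels are distinct. Conditioning on this event and setting $p_i=y_i/Y$ defines the priors.

Without conditioning, give the points independent Poisson counts with means $\lambda'y_i$. The numbers of process points with count $l\ge1$ are independent Poisson variables with means $A_l^\pm$. The Hellinger affinity of the two laws is
$$\exp\Big\{-\frac12\sum_{l\ge1}\Big(\sqrt{A_l^+}-\sqrt{A_l^-}\Big)^2\Big\}\to1.$$
The count of $y_0$ is independent of these variables and has the same law in both cases. The labelled, randomly ordered observations are obtained from these data by a common randomization.

On the event above, the total count has conditional mean $\lambda'Y\ge n(1+d/k)$. It is therefore at least $n$ with probability $1-o(1)$. When it is, the first $n$ observations are independent samples from $P$. ∎

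### B. A quadrature formula

Fix $\vartheta,\kappa>0$. Let $\phi(v)=2\vartheta v+2\arctan\kappa v$ and $v_j=\phi^{-1}(\pi j)$ for $j\in\mathbb Z$. Put
$$H=(1+\kappa^2)\sinh2\vartheta+2\kappa\cosh2\vartheta,\qquad w_j=\frac H{(1+v_j^2)(1+\kappa^2v_j^2)\phi'(v_j)}.$$

**Lemma A.2.** For $M\ge1$,
$$\sum_jw_j=\cosh2\vartheta+\kappa\sinh2\vartheta,\qquad\sum_jw_jv_j^2=\cosh2\vartheta+\kappa^{-1}\sinh2\vartheta,\tag{10}$$
$$\sum_{|v_j|>M}w_j\le\frac{4\coth2\vartheta}M\sum_jw_j.\tag{11}$$
If $Y\ge2$, $\vartheta Y\ge1$, and $\chi$ is even, entire and bounded on the strip $|\operatorname{Im}v|\le Y$, then
$$\Big|\sum_j(-1)^jw_j\chi(v_j)-\chi(i)\Big|\le4e^{-2\vartheta Y}\cosh2\vartheta\sup_{|\operatorname{Im}v|\le Y}|\chi(v)|.\tag{12}$$

*Proof.* Let $E(v)=(1+i\kappa v)^2e^{2i\vartheta v}$ and $\Theta(v)=E(v)/E(-v)$. On the real line $\Theta=e^{2i\phi}$, and in the upper half-plane $|\Theta|\le e^{-4\vartheta\operatorname{Im}v}$.

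The function $i(1+\Theta)/(1-\Theta)$ thus has positive imaginary part in the upper half-plane, equals $-\cot\phi$ on $\mathbb R$, and stays bounded at $i\infty$. Its Herglotz representation gives
$$\sum_j\frac y{(v_j^2+y^2)\phi'(v_j)}=\frac{1+\Theta(iy)}{1-\Theta(iy)}\le\coth2\vartheta y\qquad(y>0).$$
Taking $y=1/\kappa$ and $y=1$ yields
$$\sum_jw_j(1+v_j^2)=\frac H\kappa,\qquad\sum_jw_j(1+\kappa^2v_j^2)=(1+\kappa^2)\cosh2\vartheta+2\kappa\sinh2\vartheta.$$
These equations give (10) for $\kappa\ne1$, and continuity gives it for $\kappa=1$. Taking $y=M$ gives (11), because $H\le(1+\kappa)^2\cosh2\vartheta\le2(1+\kappa^2)\sum_jw_j$.

Let $G(v)=(E(v)-E(-v))/(2i)$. Its only zeros are the $v_j$, and $G(\pm i)=\pm iH$. On $\mathbb R$ it equals $(1+\kappa^2v^2)\sin\phi$. The residues of $H\chi(v)/((1+v^2)G(v))$ in the strip therefore sum to the expression on the left of (12).

Close the contour by vertical segments on which $\cos(2\vartheta\operatorname{Re}v)=0$. Their contribution vanishes as they recede. On the horizontal lines, $|G|\ge\frac14(1+\kappa)^2e^{2\vartheta Y}$, and the integral of $1/|1+v^2|$ along each line is at most $\pi$. This proves (12). ∎

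### C. Choice of the intensities

Take $d=(k-s)/\ell$, which meets the requirements of Lemma A.1, and put
$$h=\ell+\lambda'+6\log\ell,\qquad\vartheta=\sqrt{\lambda'(h+1)}.$$
By stability, $\vartheta=\theta+o(1)$.

Let $\mu_0$ be $m\ell^{-3}$ times the law of $1+h\mathcal E/\lambda'$, where $\mathcal E$ is a standard exponential variable. Its first and second moments are $O(m/\ell)$ and $O(m\ell)$. A Poisson variable with mean $h\mathcal E$ is geometric, so
$$\int\pi_l(\lambda'y)\,d\mu_0\ge m\ell^{-3}e^{-\lambda'}(1+h)^{-1}(1+1/h)^{-l}.\tag{13}$$

Set $s'=s-m\ell^{-3}$ and $k'=k-3d-\int y\,d\mu_0$. Then $s'\sim s$ and $k'-s'\sim k-s$. Define $s'_\pm$ by
$$\frac{s'_\pm}{k'-s'_\pm}=\frac{s'}{k'-s'}\,b_\pm,\qquad b_\pm=(\coth\vartheta)^{\pm1}.$$
With $s_\pm$ as in the proof of Corollary II.4,
$$s'_\pm-s'=\frac{s'(k'-s')(b_\pm-1)}{s'b_\pm+k'-s'}\sim s_\pm-s.\tag{14}$$

Put $\Delta=s'_+-s'_-\asymp\rho m$, $a=s'_++s'_-$ and $b=2k'-a$. Identity (2), with $k'$ in place of $k$, shows that $\Delta\cosh2\vartheta<\min(a,b)=O(m)$ and
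$$(a/\Delta-\cosh2\vartheta)(b/\Delta-\cosh2\vartheta)=\sinh^22\vartheta.$$
By (10), we can choose $\kappa$ so that, with $y_j=1+v_j^2$,
$$\Delta\sum_jw_j=a,\qquad\Delta\sum_jw_jy_j=2k'.$$

Define
$$\mu_\pm=\mu_0+Z\Delta\sum_{j:\,(-1)^j=\pm1}w_je^{-\lambda'y_j/h}\,\delta_{y_j},$$
where $Z$ makes the combined mass of the two discrete parts equal to $a$. Since $\lambda'/h\to0$, inequality (11) gives $Z\to1$. Reweighting by a decreasing function lowers the mean, so the combined first moment of these parts is at most $2k'$.

Apply (12) with $Y=h/(2\vartheta)\to\infty$, and write $x=\lambda'(1+v^2)$. On the strip,
$$|e^{-x/h}|=O(1),\qquad|(1+v^2)e^{-x/h}|=O(\ell^2).$$
The first function gives $M_+-M_-=Z\Delta+o(1)$. By (14), it follows that $M_\pm=s_\pm+o(\rho m)$. The second shows that the first moments of $\mu_\pm$ differ by $o(1)$, so each is at most $k-2d$. Because of the damping factor, the second moments are $O(s\ell^4)=o(d^2)$.

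Finally, take
$$\chi=e^{-x/h}\pi_l(x)=(1+1/h)^{-l}\,\pi_l\big((1+1/h)x\big),\qquad l\ge1.$$
This vanishes at $v=i$. We have $|\pi_l(z)|\le e^{|z|-\operatorname{Re}z}$, and on the strip
$$(1+1/h)(|x|-\operatorname{Re}x)\le2(1+1/h)\lambda'Y^2=h/2.$$
Thus (12) gives $|A_l^+-A_l^-|=O\big(me^{-h/2}(1+1/h)^{-l}\big)$, uniformly in $l$. By (13),
$$\sum_{l\ge1}(A_l^+-A_l^-)^2/A_l^+=O(m\ell^5e^{\lambda'-h})=O(1/\ell).$$

Apply Lemma A.1 with $\omega=\ell$. Assumption II.1 gives $\ell\sqrt s=o(\rho m)$, so $S=s_\pm+o(\rho m)$ under the priors. Since $\psi'\asymp1/m$ in this range, the theorem follows. ∎

## Appendix B: Proof of Theorem II.5

Put $\nu=\Lambda/(3\pi)$ and $T=4\sqrt2\,\lambda^{1/4}\nu^{3/4}$. We must show that the risk is $r^2e^{-(2+o(1))T}$. Note that $r=k^{1/2+o(1)}$ and $\log\Lambda\ll T\ll\Lambda$. Constants may depend on the range of $\lambda$.

### A. Proof of the lower bound

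Use Lemma A.1 with $d=r/10$, so that $\lambda'\sim\lambda$. On the strip $|\operatorname{Im}\xi|\le\pi/2$ define
$$z(\xi)=2\sqrt{\lambda'\nu}\,\frac{\sinh^2(\xi/2)}{\cosh(\xi/2)},\qquad\phi(\xi)=\nu(3\xi+\sinh\xi).$$
For $\xi=X+iY$ we have $\operatorname{Im}\phi=\nu(3Y+\cosh X\sin Y)$. The zeros of $\sin\phi$ are therefore the real points $\xi_j=\phi^{-1}(\pi j)$. On the boundary of the strip $|z|^2=2\lambda'\nu\cosh X$, and hence
$$|\operatorname{Im}\phi|=\frac\Lambda2+\frac{|z|^2}{2\lambda'}.\tag{15}$$

Let $y_*\in(0,\pi/2)$ solve $z(iy_*)=-\lambda'$. Then $y_*\sim\sqrt2(\lambda/\nu)^{1/4}$ and $\phi(iy_*)/i\sim T$. Put $z_j=z(\xi_j)\ge0$ and
$$w_j=\frac{e^{-\xi_j^2}}{(\xi_j^2+y_*^2)\phi'(\xi_j)},\qquad w_*=\frac{e^{y_*^2}}{y_*\sinh(\phi(iy_*)/i)}=e^{-(1+o(1))T}.$$
On a real unit interval, $\phi'$ varies by a bounded factor and there are $O(\max\phi')$ nodes. Since $z_j=O(\sqrt\nu\,e^{|\xi_j|/2})$, it follows that
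$$\sum_jw_j(1+z_j/\lambda')^2=O(\nu^{3/2}).\tag{16}$$

Let $\chi$ be either $1$ or $\chi_l(z)=e^{-z}(1+z/\lambda')^l$. The residue theorem gives
$$\sum_j(-1)^jw_j\chi(z_j)-w_*\chi(-\lambda')=\frac1{2\pi i}\oint\frac{e^{-\xi^2}\chi(z(\xi))}{(\xi^2+y_*^2)\sin\phi(\xi)}\,d\xi,\tag{17}$$
where the integral is over the boundary of the strip.

To justify (17), close the contour at points $X$ with $\phi(X)\in\pi/2+\pi\mathbb Z$. On these vertical segments $|\operatorname{Re}\phi-\phi(X)|\le|\operatorname{Im}\phi|$, so $|\sin\phi|$ is bounded below. Also $\operatorname{Re}z\ge0$ for large $|X|$. The factor $e^{-\xi^2}$ then makes their contribution vanish.

For $l\ge1$ we have $\chi_l(-\lambda')=0$. Moreover,
$$\sum_{l\ge0}\pi_l(\lambda')|\chi_l(z)|^2=e^{|z|^2/\lambda'}.$$
Minkowski's inequality, (15) and (17) now give
$$\sum_{l\ge1}\pi_l(\lambda')\Big(\sum_j(-1)^jw_j\chi_l(z_j)\Big)^2=O(e^{-\Lambda}).\tag{18}$$

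Take
$$\mu_\pm=(k-r/2)\,\delta_1+r\Lambda^{-3}\sum_{j:\,(-1)^j=\pm1}w_j\,\delta_{1+z_j/\lambda'}.$$
By (16), the second part has second moment $o(r)$, so the three moment conditions of Lemma A.1 hold. We have $\pi_l(\lambda'+z)=\pi_l(\lambda')\chi_l(z)$ and $A_l^+\ge k\pi_l(\lambda')/2$. Thus (18) bounds the remaining sum in that lemma by $O(r^2\Lambda^{-6}e^{-\Lambda}/k)=o(1)$.

Equation (17) with $\chi=1$ gives
$$M_+-M_-=r\Lambda^{-3}\big(w_*+O(e^{-\Lambda/2})\big)=re^{-(1+o(1))T}.$$
This is much larger than $\Lambda\sqrt k$. With $\omega=\Lambda$, both priors are supported on $S\ge k-r$, and every estimator has worst-case risk at least $(\frac14-o(1))(M_+-M_-)^2$. ∎

### B. Proof of the upper bound

Fix $0<\epsilon<1/10$. Constants may now depend on $\epsilon$. Define
$$\mathcal Z(\zeta)=2i\,\frac{\cosh^2(\zeta/2)}{\sinh(\zeta/2)},\qquad\varphi(\zeta)=3\zeta-\frac{\sinh((1+\epsilon)\zeta)}{\cos(\epsilon\pi/2)},$$
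$$\Phi(w)=\int_{\operatorname{Im}\zeta=-\pi/2}\exp\big\{\sqrt\nu\,w\mathcal Z(\zeta)+i\nu\varphi(\zeta)-\zeta^2\big\}\,d\zeta.$$

*Growth.* Let $\zeta=X-i\pi/2$ and $c=\cosh X$. Then $|\mathcal Z|^2=2c$ and
$$\operatorname{Re}(i\varphi)=3\pi/2-\cosh((1+\epsilon)X)\le3\pi/2-c^{1+\epsilon}.$$
Thus $\Phi$ is entire. The symmetry $\zeta\mapsto-\bar\zeta$ shows that it is real on $\mathbb R$. Use the inequality $|w|\sqrt{2\nu c}\le|w|^2/(2M)+M\nu c$, first with $M=1$ and then with any fixed $M\ge1$. This gives
$$|\Phi(w)|\le Ce^{\Lambda/2+|w|^2/2},\qquad|\Phi(w)|\le Ce^{C_M\nu+|w|^2/(2M)}.\tag{19}$$

*The positive axis.* For $\zeta=X-iy$ with $0\le y\le\pi/2$,
$$\operatorname{Re}\mathcal Z=2\cosh(X/2)\sin(y/2)\big(1-|\sinh(\zeta/2)|^{-2}\big),\qquad\operatorname{Re}(i\varphi)\le y\big(3-\tfrac12\cosh X\big).$$
For fixed $\nu$ and $w\ge0$, the integrand is therefore $O(e^{-X^2})$ throughout this strip, including near $\zeta=0$. Move the contour to the real line, where $\mathcal Z$ is imaginary and $\varphi$ is real. We obtain
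$$|\Phi(w)|\le\sqrt\pi\qquad(w\ge0).\tag{20}$$

*The negative axis.* Let $w_0$ range over a compact subset of $(0,\infty)$. Put
$$b=\varphi'(0),\qquad r_0=2\sqrt{w_0/b}\,\nu^{-1/4},\qquad T_0=4\sqrt{bw_0}\,\nu^{3/4}.$$
For $w=-w_0$, move the contour to the real line indented below zero by a semicircle of radius $r_0$. The straight parts contribute at most $\sqrt\pi$.

Parametrize the semicircle by $\zeta=-ir_0e^{i\alpha}$ with $|\alpha|\le\pi/2$. Since $\mathcal Z=4i/\zeta+O(\zeta)$ and $\varphi=b\zeta+O(\zeta^3)$, the exponent equals $T_0\cos\alpha+E(\alpha)$. Here both $E$ and $E'$ are $O(\nu^{1/4})=o(\sqrt{T_0})$. After the substitution $\alpha=t/\sqrt{T_0}$, dominated convergence shows that the semicircle contributes $(1+o(1))\,r_0\sqrt{2\pi/T_0}\,e^{T_0+E(0)}$. Hence
$$\log|\Phi(-w_0)|\sim4\sqrt{bw_0}\,\nu^{3/4}.\tag{21}$$

*Reducing the growth.* To use Lemma III.2 we need a function of order $1/2$. Take $M=24\epsilon^{-3/2}$ and $R=K\sqrt\nu$. By (19), for a large constant $K$ we have $|\Phi|\le e^{5R^2/M}$ on $|w|=eR$.

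Let $\Phi_D$ be the Taylor polynomial of $\Phi$ of degree $D=\lceil5R^2/M\rceil$. Cauchy's estimates give $|\Phi-\Phi_D|\le1$ on $|w|\le R$. Set
$$\Psi(w)=\Phi_D\big(R\sin^2\sqrt{w/R}\big).$$
This is a trigonometric polynomial of degree at most $2D$ in $\sqrt{w/R}$. By (20), it is bounded by $3$ when that variable is real. Therefore
$$|\Psi(w)|\le3\exp\big(2D|\operatorname{Im}\sqrt{w/R}|\big).\tag{22}$$

For $|w|\ge\epsilon R$, the exponent in (22) is at most $|w|^2/2$, by the choice of $M$. For $|w|\le\epsilon R$, we have $|R\sin^2\sqrt{w/R}|\le(1+\epsilon)|w|\le R$, and (19) applies. Thus, for all $w$,
$$|\Psi(w)|\le C\exp\big(\Lambda/2+(1+\epsilon)^2|w|^2/2\big).\tag{23}$$

*The estimator.* With $\gamma=(1+\epsilon)^{-2}$, let $u$ be the sequence that Lemma III.2 associates with
$$f(x)=e^{-x/2}(1-x/\lambda)\,\Psi\big(\gamma(x-\lambda)/\sqrt\lambda\big).$$
By (1), $\sum_i|f(x_i)|\le3r$. By (22), the lemma applies with $\tau=O(\nu^{3/4})$, so
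$$\|u\|_\infty\le e^{O(\Lambda^{3/2})}=k^{o(1)}.$$

At most $r/\epsilon$ symbols have $x_i>(1+\epsilon)\lambda$. They contribute at most $rk^{o(1)}\le r^2$ to $V$. For $\lambda\le x\le(1+\epsilon)\lambda$, inequality (23) gives
$$|f(x+z)|^2\le C\exp\Big(\Lambda+\frac{|z|^2}{(1+\epsilon)^2\lambda}+C|z|\Big).$$
Hence $\mathbb E_xu^2=O(e^\Lambda)$ by (5), and these symbols contribute $O(ke^\Lambda)=O(r^2)$ to $V$.

Lemma III.1 now gives $\mathbb E(\hat S_u-S)^2=O(r^2/f(0)^2)$. Finally, $f(0)=\Phi(-w_0)+O(1)$ for some $w_0\sim\gamma\sqrt\lambda$. By (21), $\log|f(0)|\sim T\sqrt{b\gamma/2}$. Since $b\gamma\to2$ as $\epsilon\to0$, the upper bound follows. ∎

## Appendix C: Proof of Theorem III.3

In this appendix $\ell=\log k$ and $\theta=\theta_k=o(\ell^{2/3})$. Let $u$ solve (9) for some $w\in[k/\ell^2,k]$, and put $f(x)=\mathbb E_xu$. All estimates are uniform in $w$.

The counting estimator shows that $t_w\le2$. The constraint at $x=\max(j,\lambda)$ gives $u(j)^2\pi_j(x)\le kt_w$. Since $L\le n$,
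$$\|u\|_\infty\le k^{3/4+o(1)}\sqrt{t_w}.\tag{24}$$

*The value of the program.* Put $B=\lceil\ell\rceil$ and consider the triple $(B^2k,B^2n,Bk)$. It has the same $\lambda$ and satisfies the hypotheses of Corollary II.4. On its local class $S\asymp Bk$. By Lemma III.1 and (24), the root relative risk of $\hat S_u$ on that class is at most
$$\sqrt{t_w}+O\big(\sqrt{Skt_w}+\|u\|_\infty\big)/S=(1+o(1))\sqrt{t_w}.$$
The corollary and the stability property give
$$t_w\ge(1-o(1))\operatorname{sech}^22\theta.\tag{25}$$

*The constraint at $\lambda$ is active.* Otherwise $g_w(u,\cdot)\le t_w$ on $[\gamma\lambda,\infty)$ for some $\gamma<1$. The sequence $\tilde u(j)=\gamma^ju(j)$ would then satisfy, for all $x\ge\lambda$,
$$g_w(\tilde u,x)\le e^{-(1-\gamma)x}g_w(u,\gamma x)\le e^{-(1-\gamma)\lambda}t_w.$$
This contradicts optimality. Hence $g_w(u,\lambda)=t_w$.

*The variance term at $\lambda$ is negligible.* Put $Q(z)=e^zf(z)$ and $R=1+\lambda$. On $|z|\le3R$ we have $|Q|\le e^{3R}\mathbb E_{3R}|u|\le e^{3R}\sqrt{2k}$. On $[2R,3R]$ we have $|Q|\le\sqrt2\,e^{3R}$.

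Apply the two-constants theorem to the disc slit along this segment. It gives $|Q|\le k^{1/2-c+o(1)}$ on $|z|\le R$, for an absolute constant $c>0$. By Cauchy's estimates, $|u(j)|\le k^{1/2-c+o(1)}$ for $j\le\ell^{3/4}$. For larger $j$, use $\pi_j(\lambda)=e^\lambda2^{-j}\pi_j(2\lambda)$ and $\mathbb E_{2\lambda}u^2\le2k$. Together these give
$$\mathbb E_\lambda u^2\le k\exp(-\ell^{3/4}/2).\tag{26}$$
Thus $\mathbb E_\lambda u^2/w=o(t_w)$. The active constraint and (25) yield
$$|f(\lambda)|\ge(1-o(1))\operatorname{sech}2\theta.$$

*The actual error.* Let $U_j$ be the number of the $s-1$ symbols of mass $1/k$ that appear $j$ times. By Lemma III.1 and a binomial tail bound, the following hold with probability $1-o(1)$:
$$|U_j-(s-1)\pi_j(\lambda)|\le\ell^2\big(\sqrt{k\pi_j(\lambda)}+1\big)\quad(j\le\ell^2),\qquad U_j=0\quad(j>\ell^2),\qquad\hat S_c\ge k/\ell^2.$$
On this event, the Cauchy–Schwarz inequality, (24) and (26) give
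$$\Big|\sum_iu(N_i)-(s-1)f(\lambda)\Big|\le O\big(\ell^3\sqrt{k\,\mathbb E_\lambda u^2}\big)+k^{3/4+o(1)}=o(ke^{-2\theta}).$$
The event does not depend on $w$, so the bound holds for both $w=k$ and $w=\hat S_c$. Since $\hat S-s=-\sum_iu(N_i)$, the theorem follows. ∎
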